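\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}[1]{\mathbb{I}_{[#1]}}

\title{\bf Optimal state estimation: Performance bounds without a turnpike assumption and the price of outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schiller, Gr\"une, and M\"uller approximate the full information estimate on a record of length $T$ by problems of length $N$. They bound the excess cost by $T\sigma_1(N)+\sigma_2(N)$, assuming a turnpike property. We replace this assumption by conditions on the system. For exponentially detectable systems with unconstrained additive noise, Lipschitz Jacobians, a compact convex state set, and quadratic costs, a parallel two-stage estimator has excess cost at most $C(T/N)e^{-cN/(M+1)}$. Here, $M$ bounds the number of times, among any $N$ consecutive ones, at which the noise exceeds a small fixed threshold. Under an observability condition, $T$ can be replaced by the optimal cost. For $2\le M\le N$ and long records, the bound is optimal up to $C$ and $c$ among all estimators with delay $2N$, for every fully measured scalar system with an additive input and a non-affine transition map with positive derivative. For generic systems of any dimension with an additive input, $T/N$ is the optimal order under large bounded noise. When the turnpike property does hold, our estimator improves the earlier bound by the factor $N/2$.
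\end{abstract}

\section{Introduction}
Full information estimation (FIE) fits a state trajectory to an entire record of inputs and outputs. For long records, one would like to solve many short problems instead, either in parallel or online as in moving horizon estimation (MHE). This raises the question of how the resulting excess cost, or \emph{regret}, depends on the length $N$ of the short problems.

Schiller, Gr\"une, and M\"uller \cite[Th.~2]{SGM} concatenate the midpoints of the solutions on sliding windows. For additive disturbances and a record of length $T$, they obtain the regret bound $T\sigma_1(N)+\sigma_2(N)$ with $\sigma_i(N)\to0$. Their subsequent paper \cite{SGM2} treats delayed MHE and an infinite-horizon benchmark. Both results assume a turnpike property: for all data, the window solutions approach the benchmark away from the ends of the window. This is known for observable and controllable linear-quadratic problems. For nonlinear systems, the sensitivity results of \cite{NA,SZ} are local, and the parallelization bounds of \cite{WJD} require a convexity condition. Global turnpike results for nonlinear estimation are listed as a topic for future research in \cite[Sec.~III-B]{SGM2}.

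Guarantees of order $1/N$ without convexity are familiar in online optimization. Lin, Goel, and Wierman \cite{LGW} pin the trajectory periodically to minimizers of the stage cost and optimize in between. With randomization, this gives the competitive ratio $1+O(1/N)$ for nonconvex costs. Garg and Pichkhadze \cite{GP} prove upper and lower bounds of this order for decoding finite Markov chains with adversarial rewards. These results do not explain when a given nonlinear system shows the exponential convergence observed in \cite{SGM}.

We show that the frequency of outliers governs the rate. Section~\ref{sec:turnpike} proves a global exponential turnpike property between outliers for smooth detectable systems with quadratic costs and a compact convex state set. Section~\ref{sec:upper} constructs an estimator that needs the window solutions to approach the FIE solution only once in each half of a window, at unknown times. Under the turnpike assumption, it improves the bound of \cite{SGM} by the factor $N/2$ (Theorem~\ref{thm:tp}). For the systems just described, that assumption can be dropped: with at most $M$ outliers per window, the regret per step is at most $CN^{-1}e^{-cN/(M+1)}$ (Theorem~\ref{thm:main}, our main result). Section~\ref{sec:lower} gives lower bounds of the same form for systems with an additive input. They cover $2\le M\le N$ for fully measured non-affine scalar systems with positive derivative, and $M=N$ for generic systems in any dimension. Section~\ref{sec:example} applies the results to the reactor example of \cite{SGM}.

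\subsubsection*{Notation}
We write $\I{s,r}$ for the integers in $[s,r]$, $x_{s:r}$ for $(x_s,\dots,x_r)$, $|\cdot|$ for the Euclidean norm, and $|x|_Q^2=x^\top Qx$. The entrywise maximum and minimum of real sequences are denoted by $\vee$ and $\wedge$.

\section{Problem Setup}
\subsection{System description}
The data $d_j=(u_j,y_j)$ are generated by
\begin{equation}\label{eq:sys}
x^\circ_{j+1}=f(x^\circ_j,u_j)+w_j,\qquad y_j=h(x^\circ_j,u_j)+v_j .
\end{equation}
The true state $x_j^\circ$ lies in a known compact set $\X\subset\R^n$ of diameter $D_\X>0$. The input $u_j\in\mathcal U$ is known, while $w_j\in\R^n$ and $v_j\in\R^p$ are unknown. The maps $f,h$ are continuous, and $f$ is $L_f$-Lipschitz on $\X$ uniformly in $u$.

\subsection{Optimal state estimation}
Let $l(x,w;d)\ge0$ and $g(x;d)\ge0$ be continuous. Since the states determine the disturbances, we set $l_j(\xi,\xi')=l(\xi,\xi'-f(\xi,u_j);d_j)$. The FIE problem $P_T(d_{0:T})$ is
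\[
V_T=\min_{x_{0:T}\in\X^{T+1}}J_T(x),\qquad
J_T(x)=\sum_{j=0}^{T-1}l_j(x_j,x_{j+1})+g(x_T;d_T).
\]
We fix a solution $x^*$. Solutions are always global minimizers, and they need not be unique. The regret of an estimate $\hat x\in\X^{T+1}$ is $J_T(\hat x)-V_T$. By \emph{quadratic costs} we mean
\[
l(x,w;d)=|w|_Q^2+|y-h(x,u)|_R^2,\qquad g(x;d)=|y-h(x,u)|_G^2,\qquad Q,R,G\succ0 .
\]
A sequence is \emph{optimal on} $\I{s,r}$ if it minimizes $\sum_{j=s}^{r-1}l_j$ among the sequences in $\X$ with the same states at $s$ and $r$. Solutions of $P_T$ and of the truncated problems $P_N(d_{\tau:\tau+N})$ are optimal on every subinterval of their domain. Throughout, $N$ is even and $2\le N\le T$.

The turnpike assumption of \cite{SGM} implies that the solutions $\tilde x$ of the truncated problems satisfy
\begin{equation}\label{eq:TP}
|\tilde x_{\tau+j}-x^*_{\tau+j}|\le\beta(j)+\beta(N-j),\qquad j\in\I{0,N},
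\end{equation}
where $\beta$ is non-increasing, tends to zero, and is independent of $N,T,\tau$ and the data. If $l$ is $L_l$-Lipschitz in $(x,w)$, the proof of \cite[Th.~2]{SGM} gives
\begin{equation}\label{eq:sigma}
\sigma_1(N)=2(2+L_f)L_l\,\beta(N/2).
\end{equation}

\section{Turnpike between outliers}\label{sec:turnpike}
\subsection{Motivating example}\label{sec:mot}
Let $\X=[-1,1]$, $f(x,u)=x$, and $h(x,u)=(x,x^2)$, with unit weights and $y_j=((-1)^j,5)$. The second derivative of the cost in any single state is at most $4+2+12-20<0$, so all solutions take values in $\{\pm1\}$. Omit the constant cost $16$ per time instant. A sequence on $\I{\tau,\tau+N}$ with $k$ sign changes then costs
\[
4k+2(N+1)-2\textstyle\sum_j(-1)^jx_j\ \ge\ 2N+2k,
\]
because each constant run contributes at most $1$ to the sum. The unique solution is therefore the constant $(-1)^\tau$, with cost $2N$. The midpoints of sliding windows alternate in sign, so the estimator of \cite{SGM} costs at least $4(T-N)$. For even $T$, its regret is at least $2T-4N$. Thus, on long records its regret per step does not vanish as $N$ grows, although the system is smooth and its state is measured.

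\subsection{Turnpike under detectability}
The example uses large noise at every step. We now show that optimal sequences approach each other wherever the noise is small, whatever happens elsewhere.

\begin{ass}[Regularity]\label{ass:reg}
The costs are quadratic and $\X$ is convex. The maps $f,h$ are differentiable in $x$, and their Jacobians are bounded and Lipschitz on $\X$, uniformly in $u$.
\end{ass}

In this case $l_j=|F_j|^2$, with the residual
\[
F_j(\xi,\xi')=\big(Q^{1/2}(\xi'-f(\xi,u_j)),\ R^{1/2}(y_j-h(\xi,u_j))\big).
\]
The Jacobian $DF_j$ does not depend on $\xi'$ or $y_j$. Let $L\ge1$ bound its norm and its Lipschitz constant. For two sequences $x,\tilde x$, put $\Delta_j=|F_j(x_j,x_{j+1})-F_j(\tilde x_j,\tilde x_{j+1})|^2$. This is the squared weighted difference of their disturbances and outputs.

\begin{ass}[Detectability]\label{ass:det}
There is $c_d\ge1$ such that, for all inputs, all $s\le r$, and all sequences $x,\tilde x$ in $\X$,
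\begin{equation}\label{eq:det}
\sum_{j=s}^r|x_j-\tilde x_j|^2\le c_d\Big(|x_s-\tilde x_s|^2+\sum_{j=s}^{r-1}\Delta_j\Big).
\end{equation}
\end{ass}

Inequality \eqref{eq:det} follows by summation from exponential incremental input/output-to-state stability, a standard detectability condition in MHE \cite{Lyap}. We call the system \emph{$\nu$-observable} if the term $|x_s-\tilde x_s|^2$ on the right can be omitted whenever $r-s\ge\nu$.

Given $\varepsilon>0$, a time $j$ is an \emph{outlier} if $|w_j|_Q^2+|v_j|_R^2>\varepsilon$. The interval $\I{s,r}$ is \emph{quiet} if none of $s,\dots,r-1$ is an outlier. We set $K=8c_dL^2$ and $\lambda=1-1/K$.

The next lemma is a discrete form of Widman's hole-filling argument \cite{Wid}. For a related use of comparison trajectories and iteration in turnpike theory, see \cite{EGPZ}.

\begin{lem}\label{lem:hole}
Let $e_j\ge0$ and $\alpha\ge0$. Suppose that $\sum_{j=s}^re_j\le K(e_s+e_r+(r-s)\alpha)$ for $(s,r)=(t-k,t+k)$ and all $k\in\I{1,i}$. Then $e_t\le K\lambda^i(e_{t-i}+e_{t+i})+4K^2\alpha$.
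\end{lem}
\begin{proof}
The case $i=0$ is trivial. With $A_k=\sum_{|j-t|\le k}e_j$, the hypothesis reads $A_{k-1}\le\lambda A_k+2k\alpha$. Since $\sum_{k\ge1}k\lambda^{k-1}=K^2$, iteration gives $e_t\le\lambda^iA_i+2K^2\alpha$. Now bound $A_i$ by the hypothesis and use $i\lambda^i\le K$.
\end{proof}

\begin{prop}[Global turnpike on quiet intervals]\label{prop:quiet}
Under Assumptions~\ref{ass:reg} and~\ref{ass:det}, there are $\varepsilon>0$ and an integer $m_0\ge1$, depending only on $c_d,L,D_\X$, with the following property. If $i\ge0$, the interval $\I{t-i-m_0,\,t+i+m_0}$ is quiet, and $x,\tilde x$ are optimal on it, then $\delta=x-\tilde x$ satisfies
\begin{equation}\label{eq:decay}
|\delta_t|^2\le K\lambda^i\big(|\delta_{t-i}|^2+|\delta_{t+i}|^2\big).
\end{equation}
\end{prop}
\begin{proof}
\emph{Step 1: the residuals are small.} Put $e_j=|x_j-x_j^\circ|^2$ and take $s,r$ in the quiet interval with $r-s\ge2$. Replacing $x_{s+1:r-1}$ by the true states cannot lower the cost. Hence
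\[
\sum_{j=s}^{r-1}l_j(x_j,x_{j+1})\le2(r-s)\varepsilon+2L^2(e_s+e_r).
\]
For the pair $x,x^\circ$ we have $\Delta_j\le2l_j(x_j,x_{j+1})+2\varepsilon$. Thus \eqref{eq:det} gives the hypothesis of Lemma~\ref{lem:hole} with $\alpha=\varepsilon$, and
\[
e_j\le2KD_\X^2\lambda^{m_0}+4K^2\varepsilon,\qquad j\in\I{t-i,t+i}.
\]
Moreover, $|F_j(x_j,x_{j+1})|\le\sqrt\varepsilon+L\sqrt{e_j+e_{j+1}}$. Choose $m_0$ large and $\varepsilon$ small so that this is at most $\eta_0:=1/(4c_dL)$ for $j\in\I{t-i,t+i-1}$. The same bound then holds for $\tilde x$.

\emph{Step 2: comparison of $x$ and $\tilde x$.} Let $s,r\in\I{t-i,t+i}$ with $r-s\ge2$. Define $H=\frac12\sum_{j=s}^{r-1}|F_j|^2$ and
\[
Z=\sum_{j=s}^r\big(\nabla_{x_j}H(x)-\nabla_{x_j}H(\tilde x)\big)^\top\delta_j .
\]
By Taylor's formula, the Jacobian of $F_j$ at either sequence, applied to $(\delta_j,\delta_{j+1})$, differs from $F_j(x_j,x_{j+1})-F_j(\tilde x_j,\tilde x_{j+1})$ by at most $L|\delta_j|^2/2$. By Step~1,
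\[
Z\ge\sum_{j=s}^{r-1}\Delta_j-L\eta_0\sum_{j=s}^r|\delta_j|^2 .
\]
The terms of $Z$ with $s<j<r$ are non-positive, by first-order optimality of both sequences on the convex set $\X$. The remaining two terms give
\[
Z\le L\sqrt{\Delta_s}\,|\delta_s|+L\eta_0|\delta_s|^2+L\sqrt{\Delta_{r-1}}\,|\delta_r| .
\]
Young's inequality now yields
\[
\sum_{j=s}^{r-1}\Delta_j\le2L\eta_0\sum_{j=s}^r|\delta_j|^2+3L^2(|\delta_s|^2+|\delta_r|^2).
\]
Insert this in \eqref{eq:det} and use $2c_dL\eta_0=1/2$ to obtain $\sum_{j=s}^r|\delta_j|^2\le K(|\delta_s|^2+|\delta_r|^2)$. Lemma~\ref{lem:hole} with $\alpha=0$ proves \eqref{eq:decay}.
\end{proof}

We fix this $\varepsilon$ from now on. For data without outliers, Proposition~\ref{prop:quiet} and compactness give \eqref{eq:TP} with exponential $\beta$. This holds for all global minimizers, also when state constraints are active.

\section{Performance of optimal state estimation}
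\subsection{A two-stage estimator and its guarantees}\label{sec:upper}
Let $\tau_k=(k-1)N$ and $t_k=\tau_k+N/2$. The \emph{anchored estimator} $\hat x^{\rm an}$ is computed as follows.
\begin{enumerate}
\item For each $k\in\I{1,\lfloor T/N\rfloor}$, find a solution $x^k$ of $P_N(d_{\tau_k:\tau_{k+1}})$.
\item Minimize $J_T$ subject to $x_{t_k}=x^k_{t_k}$ for all these $k$.
\end{enumerate}
The second stage splits at the times $t_k$ into independent problems. Their length is at most $N$, except for the last one, which is shorter than $3N/2$. In total, $2\lfloor T/N\rfloor+1$ problems are solved in two parallel rounds. The construction combines the window midpoints of \cite{SGM} with the periodic pinning of \cite{LGW}.

We analyze it by exchanging pieces of minimizers, a classical device in Aubry--Mather theory \cite{AL}. The cost of exchanging two sequences between times $s$ and $s+1$ is
\[
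E_s(x,\tilde x)=l_s(x_s,\tilde x_{s+1})+l_s(\tilde x_s,x_{s+1})-l_s(x_s,x_{s+1})-l_s(\tilde x_s,\tilde x_{s+1}).
\]
For quadratic costs and $\delta=x-\tilde x$, expanding the squares gives
\begin{equation}\label{eq:E}
E_s(x,\tilde x)=2\delta_{s+1}^\top Q\big(f(x_s,u_s)-f(\tilde x_s,u_s)\big)\le\|Q\|L_f\big(|\delta_s|^2+|\delta_{s+1}|^2\big).
\end{equation}

\begin{lem}\label{lem:ex}
For any $s_k\in\I{\tau_k,t_k-1}$ and $r_k\in\I{t_k,\tau_{k+1}-1}$,
\[
J_T(\hat x^{\rm an})-V_T\le\sum_k\big(E_{s_k}(x^*,x^k)+E_{r_k}(x^*,x^k)\big).
\]
\end{lem}
\begin{proof}
Swap the entries of $x^*$ and $x^k$ on $\I{s_k+1,r_k}$. The sum of their stage costs on window $k$ changes by $E_{s_k}+E_{r_k}$. The states at the ends of the window are unchanged, so the cost of $x^k$ cannot decrease. Hence the cost of $x^*$ increases by at most $E_{s_k}+E_{r_k}$. Different windows involve different stage costs. Doing this in every window turns $x^*$ into a sequence that is feasible for the second stage, which proves the claim.
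\end{proof}

We first compare with \cite{SGM} under its turnpike hypothesis. Assumptions~\ref{ass:reg} and~\ref{ass:det} are not needed for this.

\begin{thm}[Performance under a turnpike property]\label{thm:tp}
Suppose that \eqref{eq:TP} holds.
\begin{enumerate}
\item[(i)] Let $l$ be $L_l$-Lipschitz on $\X\times\mathcal W$, uniformly in the data, where $\mathcal W$ contains all $\xi'-f(\xi,u)$ with $\xi,\xi'\in\X$ and $u\in\mathcal U$. Then $J_T(\hat x^{\rm an})\le V_T+(2T/N)\sigma_1(N)$, with $\sigma_1$ from \eqref{eq:sigma}.
\item[(ii)] For quadratic costs, $J_T(\hat x^{\rm an})\le V_T+16\|Q\|L_f(T/N)\beta(N/2-1)^2$.
\end{enumerate}
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:ex} with $s_k=t_k-1$ and $r_k=t_k$, and let $\delta=x^*-x^k$. In case (i), the two ways of pairing the terms of $E_s$ give $E_s\le2L_l|\delta_{s+1}|$ and $E_s\le2L_l(1+L_f)|\delta_s|$. Each window therefore contributes at most $2L_l(2+L_f)|\delta_{t_k}|\le2\sigma_1(N)$. In case (ii), use \eqref{eq:E} and $|\delta_j|\le2\beta(N/2-1)$ for $|j-t_k|\le1$.
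\end{proof}

\begin{rem}[Weaker hypotheses]\label{rem:weak}
For quadratic costs, Lemma~\ref{lem:ex} and \eqref{eq:E} bound the regret by $4\|Q\|L_fD_\X^2T/N$ for all data. Now suppose that, for each $\alpha>0$, at most $n_\alpha$ times in a window satisfy $|\delta_j|>\alpha$, with $n_\alpha$ independent of $N$, $T$, and the data. If $N>4n_\alpha$, each half-window contains two consecutive times with $|\delta_j|\le\alpha$, so $D_\X$ can be replaced by $\alpha$. This \emph{measure turnpike} property does not suffice for the analysis in \cite{SGM,SGM2}. Here it gives a regret per step of order $o(1/N)$.
\end{rem}

For $M\in\I{0,N}$, let $\mathcal D(N,M)$ be the set of records $d_{0:T}$ that \eqref{eq:sys} can generate with at most $M$ outliers among any $N$ consecutive times. Outliers may be arbitrarily large, and $M=N$ imposes no restriction. The estimator uses neither $M$ nor $\varepsilon$.

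\begin{thm}[Performance without a turnpike assumption]\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:det}, there are $C,c>0$, independent of $N,M,T$, such that for all data in $\mathcal D(N,M)$,
\begin{equation}\label{eq:main}
J_T(\hat x^{\rm an})\le V_T+\frac CN\,e^{-cN/(M+1)}\min\Big\{T,\ V_T+\frac TN\Big\}.
\end{equation}
If the system is also $\nu$-observable and $N\ge\nu$, then
\begin{equation}\label{eq:ratio}
J_T(\hat x^{\rm an})\le\Big(1+\frac CN\,e^{-cN/(M+1)}\Big)V_T .
\end{equation}
\end{thm}
\begin{proof}
Fix a window $k$ and put
\[
\delta=x^*-x^k,\qquad \Sigma_k=\sum_{j=\tau_k}^{\tau_{k+1}}|\delta_j|^2,\qquad q=\Big\lfloor\frac N{12(M+1)}\Big\rfloor .
\]
We claim that each of the halves $\I{\tau_k,t_k-1}$ and $\I{t_k,\tau_{k+1}-1}$ contains a time $s$ with
\begin{equation}\label{eq:contact}
|\delta_s|^2+|\delta_{s+1}|^2\le16K\lambda^{q-m_0}\,\Sigma_k/N .
\end{equation}
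The average of the left side over a half is at most $4\Sigma_k/N$, which proves the claim if $q<m_0$.

Let $q\ge m_0$. Call $s$ good if $\I{s-q,s+1+q}$ is a quiet subinterval of the window. In a given half, each outlier excludes at most $2q+1\le3q$ times, and the ends of the window exclude at most $q$. At least $N/2-3q(M+1)\ge N/4$ times are therefore good. For each of them, apply \eqref{eq:decay} with $i=q-m_0$ at $t=s$ and at $t=s+1$. The sum of $|\delta_s|^2+|\delta_{s+1}|^2$ over the good times is then at most $4K\lambda^{q-m_0}\Sigma_k$, and \eqref{eq:contact} follows.

Put $c=1/(12K)$, so that $\lambda^q\le\lambda^{-1}e^{-cN/(M+1)}$. Lemma~\ref{lem:ex}, \eqref{eq:E}, and \eqref{eq:contact} give
\[
J_T(\hat x^{\rm an})-V_T\le\frac{32K\|Q\|L_f}{\lambda^{m_0+1}N}\,e^{-cN/(M+1)}\sum_k\Sigma_k .
\]
By compactness, $\sum_k\Sigma_k\le2D_\X^2T$. For a second bound, let $Y_k(x)$ be the sum of the stage costs of $x$ on window $k$. Optimality of $x^k$ gives $Y_k(x^k)\le Y_k(x^*)+g(x^*_{\tau_{k+1}};d_{\tau_{k+1}})$. Choose $\chi\ge1$ with $G\preceq\chi R$. These terminal costs then sum to at most $\chi V_T$. Since $\sum_j\Delta_j\le2Y_k(x^*)+2Y_k(x^k)$ on window $k$, inequality \eqref{eq:det} yields
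\[
\sum_k\Sigma_k\le c_dD_\X^2\,T/N+2c_d(2+\chi)V_T .
\]
This proves \eqref{eq:main}. Under $\nu$-observability the first term is absent, which proves \eqref{eq:ratio}.
\end{proof}

\begin{rem}[Interpretation]\label{rem:int}
The error decays exponentially in $N$ if $M$ is bounded, and faster than any power of $N$ if $M=o(N/\log N)$. Since $V_T\le J_T(x^\circ)$, the regret in \eqref{eq:ratio} stays bounded as $T\to\infty$ for square-summable noise, whereas the bound of \cite{SGM} grows linearly. If $f$ and $h$ are affine in $x$, the terms with $\eta_0$ in Step~2 of Proposition~\ref{prop:quiet} vanish and Step~1 is not needed. Theorem~\ref{thm:main} then holds with $M$ replaced by $0$ for all data.
\end{rem}

\subsection{Lower bounds and implications for moving horizon estimation}\label{sec:lower}
An estimator has \emph{delay $2N$} if $\hat x_j$ depends on the data only through $d_{0:\min\{j+2N,T\}}$. It may know $T$, be randomized, and use unlimited memory and computation. This class contains MHE, the delayed schemes of \cite{SGM2}, and the estimator of \cite{SGM}. It also contains $\hat x^{\rm an}$, which looks at most $3N/2$ steps ahead.

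In this subsection, the costs are quadratic, $T\ge5N$, and the input is additive. That is, $\mathcal U=\R^n$ and the system has the form
\begin{equation}\label{eq:add}
x^\circ_{j+1}=f(x^\circ_j)+u_j+w_j,\qquad y_j=h(x^\circ_j)+v_j .
\end{equation}

Large data can create several minimizers in nonlinear tracking problems \cite{Pig}. We use outliers to create two competing state values at regularly spaced times. The data keep these alternatives tied until the estimator has committed to one, and a random sign then breaks the tie. This last step is standard in online lower bounds, see, e.g., \cite{GP}.

\begin{lem}\label{lem:chain}
Let $D,\eta,\gamma>0$ and $\iota\in\{\pm1\}$. Let $B_+,B_-\subset\X$ be disjoint compact sets, and let $\phi,\ell,\psi:\X\to\R$ and $S:\X^2\to\R$ be continuous with $|\ell|,|\psi|,|S|\le D$. Assume for both signs $\sigma$ that
\begin{itemize}
\item $\phi\ge0$, $\phi$ has a zero in $B_\sigma$, and $\phi\ge\eta$ outside $B_+\cup B_-$;
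\item $\sigma\ell\ge\eta$ on $B_\sigma$;
\item $S\ge\gamma$ on $B_\sigma\times B_{\iota\sigma}$ and $S\le0$ on $B_\sigma\times B_{-\iota\sigma}$.
\end{itemize}
Put $\Theta=4D/\eta$ and $\Lambda=(2\Theta+7)D/\eta$. Let $m\in\I{1,N}$ and $I=\lfloor T/m\rfloor$. Consider records indexed by $\theta\in[-\Theta,\Theta]^{I-1}$, where $\theta_i$ affects only $d_{im}$. Suppose that minimizing $J_T$ with the states $\xi_i=x_{im}$ fixed gives, up to a data-dependent constant,
\begin{equation}\label{eq:chain}
\Psi_0(\xi_0)+\sum_{i=1}^{I-1}(\Lambda\phi+\theta_i\ell+\psi)(\xi_i)-\sum_{i=0}^{I-1}S(\xi_i,\xi_{i+1})+\Gamma(\xi_I),
\end{equation}
with $\Psi_0,\Gamma$ continuous and independent of $\theta$. Then every estimator with delay $2N$ has expected regret at least $\gamma T/(20N)$ on one of these records.
\end{lem}
\begin{proof}
Define recursively
\[
\Phi_{i+1}(\xi')=\min_{\xi\in\X}\big(\Psi_i(\xi)-S(\xi,\xi')\big),\qquad
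\Psi_i=\Phi_i+\Lambda\phi+\theta_i\ell+\psi\quad(1\le i<I),
\]
and let $\rho_i(\xi,\xi')=\Psi_i(\xi)-S(\xi,\xi')-\Phi_{i+1}(\xi')\ge0$. Expression \eqref{eq:chain} equals $\sum_i\rho_i(\xi_i,\xi_{i+1})+(\Phi_I+\Gamma)(\xi_I)$. For any $\xi_I$, backward minimization makes all $\rho_i$ vanish. Hence the regret of an estimate is at least the sum of its $\rho_i$.

We have $|\Phi_{i+1}-\min\Psi_i|\le D$, and so $\rho_i(\xi,\xi')\ge\Psi_i(\xi)-\min\Psi_i-2D$. For $i\ge1$, the function $\Psi_i-\min\Psi_{i-1}$ differs from $\Lambda\phi+\theta_i\ell$ by at most $2D$. Since $\gamma\le D$, this gives three facts.

(a) If $\xi\notin B_+\cup B_-$, then $\rho_i\ge\Lambda\eta-2\Theta D-6D=D\ge\gamma$.

(b) If $\theta_i=-\sigma\Theta$, then $\min_{B_{-\sigma}}\Psi_i-\min_{B_\sigma}\Psi_i\ge2\Theta\eta-4D=4D$. Hence $\rho_i\ge\gamma$ for $\xi\in B_{-\sigma}$.

(c) By (b) and continuity, some $\theta_i\in[-\Theta,\Theta]$, chosen as a function of $\theta_{1:i-1}$, gives the two minima a common value $\mu_i$. Let $\xi\in B_\sigma$ and $\xi'\in B_{-\iota\sigma}$. Then $\Psi_i(\xi)-S(\xi,\xi')\ge\mu_i$, while the minimizer in $B_{-\sigma}$ shows that $\Phi_{i+1}(\xi')\le\mu_i-\gamma$. Thus $\rho_i\ge\gamma$.

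Split $\I{1,I-1}$ into groups of $P=\lfloor2N/m\rfloor+2$ consecutive indices. As $mP\le4N$, the number of complete groups is at least $\lfloor(T-N)/(4N)\rfloor\ge T/(10N)$. At the last index of each complete group, set $\theta_i=-\omega\Theta$ with a fresh uniformly random sign $\omega$. At all other indices, use the value from (c).

Suppose that the estimate has $\rho_i<\gamma$ throughout a group. By (a)--(c), its first state in that group lies in $B_{\iota^{P-1}\omega}$. This state is independent of $\omega$, because $(P-1)m>2N$. The event therefore has probability at most $1/2$. Each group contributes at least $\gamma/2$ to the expected regret, and some realization of the signs gives the claim.
\end{proof}

\begin{thm}[The price of outliers]\label{thm:scalar}
In \eqref{eq:add}, let $\X$ be an interval and $h(x)=x$. Let $f$ be continuously differentiable and non-affine on $\X$, with $f'>0$. There are $B,C',c'>0$ such that, for all $2\le M\le N$ and $T\ge5N$, every estimator with delay $2N$ satisfies
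\[
\mathbb E\,J_T(\hat x)\ge V_T+c'\,\frac TN\,e^{-C'N/M}
\]
for some record in $\mathcal D(N,M)$ with $|d_j|\le B$ for all $j$.
\end{thm}
\begin{proof}
\emph{Step 1: two competing states.} For one sign $a\in\{\pm1\}$, the function $af$ lies strictly above one of its chords at an interior point $\bar x$. Thus $\bar x$ minimizes none of the functions $af(x)+b(x-\bar x)$, $b\in\R$. The difference between their minima over $x\le\bar x$ and over $x\ge\bar x$ is continuous in $b$ and takes both signs. For some $b$, there are consequently global minimizers on both sides of $\bar x$.

Shift the state, input, and output so that $\bar x=0$ and $f(0)=0$. Let $\phi$ be $af(x)+bx$ minus its minimum, $\ell(x)=x$, and $B_\pm=\{x\in\X:\pm x\ge\eta\}$. For small $\eta$, the first two conditions of Lemma~\ref{lem:chain} hold.

\emph{Step 2: coupling across a quiet interval.} For $m\ge2$, let $W(\xi,\xi')$ be the minimum of
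\[
H(x_{0:m})=\sum_{j=0}^{m-1}\big(Q(x_{j+1}-f(x_j))^2+Rx_j^2\big)
\]
over sequences in $\X$ from $\xi$ to $\xi'$. This function is continuous. Setting the interior states to zero shows that it is bounded independently of $m$. Hence
\[
\psi(\xi)=W(\xi,0)+W(0,\xi),\qquad S(\xi,\xi')=W(\xi,0)+W(0,\xi')-W(\xi,\xi'),
\]
and $\ell$ have a bound $D$ independent of $m$.

Since $f$ is increasing, the identity in \eqref{eq:E} shows that $E_s\le0$ wherever two sequences cross. This gives the classical inequality (cf.~\cite{AL})
\begin{equation}\label{eq:sub}
H(x\vee\tilde x)+H(x\wedge\tilde x)\le H(x)+H(\tilde x).
\end{equation}
If $\xi\xi'<0$, apply it to a minimizer from $\xi$ to $\xi'$ and to $\tilde x=0$. The result is $S(\xi,\xi')\le0$.

Now let $\xi,\xi'\ge\eta$, and let $x,\tilde x$ attain $W(\xi,0)$ and $W(0,\xi')$. Comparison with the zero sequence in \eqref{eq:sub} gives $H(x\wedge0)=0$. Thus $x\ge0$, and likewise $\tilde x\ge0$. Let $\mu=\min_\X f'$ and $0<j<m$. If $x_j<\max\X$, then $\partial H/\partial x_j\ge0$, which implies
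\[
(Q+R+QL_f^2)\,x_j\ge Q\mu\,(x_{j-1}+x_{j+1}).
\]
So $x_j\ge\kappa\max\{x_{j-1},x_{j+1}\}$, with $\kappa=Q\mu/(Q+R+QL_f^2)<1$. The last inequality is trivial if $x_j=\max\X$, and it also holds for $\tilde x$. Hence $x_1,\tilde x_1\ge\kappa^m\eta$, and \eqref{eq:sub} gives
\[
S(\xi,\xi')\ge H(x\wedge\tilde x)\ge R\eta^2\kappa^{2m}=:\gamma .
\]
The case $\xi,\xi'\le-\eta$ is symmetric. The third condition of Lemma~\ref{lem:chain} thus holds with $\iota=1$.

\emph{Step 3: the data.} Let the true state be identically zero. At the times $j=im$, $i\in\I{1,I-1}$, set
\[
u_j=\frac{\Lambda a}{2Q},\qquad y_j=-\frac{\Lambda b+\theta_i}{2R},\qquad y_{j+1}=-\frac{\Lambda a}{2R},
\]
and let all other data be zero. These data are bounded independently of $m$. Compared with zero data, they add $\Lambda(af(x_j)+bx_j)+\theta_ix_j$ and a constant to the cost, since the terms linear in $x_{j+1}$ cancel. This gives \eqref{eq:chain}.

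The noise vanishes except at the times $im$ and $im+1$, so any $N$ consecutive times contain at most $2\lceil N/m\rceil$ outliers. For $m=\lceil N/\lfloor M/2\rfloor\rceil$, this number is at most $M$, and $2\le m\le\min\{N,4N/M\}$. Lemma~\ref{lem:chain} gives the claim with $c'=R\eta^2/20$ and $C'=8\log(1/\kappa)$.
\end{proof}

\begin{rem}[Sharpness]\label{rem:sharp}
If $f'$ is also Lipschitz, these systems satisfy Assumptions~\ref{ass:reg} and~\ref{ass:det}. For $2\le M\le N$, their optimal worst-case regret per step is thus $N^{-1}e^{-\Theta(N/M)}$, up to constant factors. By Remark~\ref{rem:int}, affine maps must be excluded. In the proof, $\gamma$ depends on $m$ but not on $N$. In view of Theorem~\ref{thm:tp}(ii), the turnpike property \eqref{eq:TP} therefore fails on bounded data with two outliers every $m$ steps, however large the fixed spacing $m$ is.
\end{rem}

In higher dimensions, we treat the case $M=N$. We say that $(f,h)$ has a \emph{nondegenerate tie} if, for some $a\in\R^n$ and $b\in\R^p$, the function $a^\top(f(x)-x)+b^\top h(x)$ has exactly two minimizers $x^+,x^-$ in $\X$, and
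\begin{equation}\label{eq:nondeg}
h(x^+)\ne h(x^-),\qquad (x^+-x^-)^\top Q\big(f(x^+)-f(x^-)\big)\ne0 .
\end{equation}

\begin{thm}[Generic systems]\label{thm:generic}
Consider the space of $C^2$ pairs $(f,h)$ on a closed ball containing $\X$. It has an open dense subset, containing all pairs with a nondegenerate tie, on which the following holds. For each pair there are $B,c'>0$ such that, for all $N$ and $T\ge5N$, every estimator with delay $2N$ for \eqref{eq:add} has expected regret at least $c'T/N$ on some record with $|d_j|\le B$ for all $j$.
\end{thm}
\begin{proof}
Take a nondegenerate tie. Let $\bar x,\bar f,\bar h$ be the averages of $x,f(x),h(x)$ over $x^\pm$, and put $e=h(x^+)-h(x^-)$. Let $\phi$ be $a^\top(f(x)-x)+b^\top h(x)$ minus its minimum, and define
\begin{gather*}
\ell(\xi)=e^\top(h(\xi)-\bar h),\qquad S(\xi,\xi')=2(\xi'-\bar x)^\top Q(f(\xi)-\bar f),\\
\psi(\xi)=|\xi-\bar f|_Q^2+|f(\xi)-\bar x|_Q^2+|h(\xi)|_R^2 .
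\end{gather*}
Let $\iota$ be the sign of the second expression in \eqref{eq:nondeg}, and let $B_\pm$ be small compact neighborhoods of $x^\pm$ in $\X$. The three conditions of Lemma~\ref{lem:chain} hold for suitable $D,\eta,\gamma$, with slack in all inequalities for $\ell,\psi,S$. Take $m=1$ and
\[
u_j=\tfrac12\Lambda Q^{-1}a,\qquad y_j=-\tfrac12R^{-1}(\Lambda b+\theta_je),\qquad\theta_0=\theta_T=0 .
\]
Any true trajectory in $\X$ generates these data with bounded noise. Expanding the squares and telescoping the terms $\Lambda a^\top(x_j-x_{j+1})$ gives \eqref{eq:chain}, and the lower bound follows. It also holds for all pairs uniformly close to $(f,h)$. Indeed, $\Lambda$ is fixed, so the change in $\Lambda\phi$ can be absorbed into $\psi$, and the slack covers the changes in $\ell,\psi,S$.

It remains to show that nondegenerate ties are dense. Let $\Xi(x)=(f(x)-x,h(x))\in\R^{n+p}$. Suppose that $z^\top\Xi$ has a unique minimizer in $\X$ for every unit vector $z$. This minimizer depends continuously on $z$. Since $n+p-1\ge n$, the Borsuk--Ulam theorem gives a $z$ for which $z^\top\Xi$ and $-z^\top\Xi$ have the same minimizer. Then $z^\top\Xi$ is constant on $\X$, contradicting uniqueness.

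So some $z^\top\Xi$ has distinct minimizers $x^\pm$. Adding a small positive multiple of $|x-x^+|^2|x-x^-|^2z$ to $\Xi$ removes all other minimizers. Adding a small affine map with values in $z^\perp$ ensures $\Xi(x^+)\ne\Xi(x^-)$. Condition \eqref{eq:nondeg} fails only if $\Xi(x^+)-\Xi(x^-)$ lies in one of two proper affine subspaces. We avoid both by replacing $\Xi$ with $A\Xi$ and $z$ with $A^{-\top}z$, for a suitable matrix $A$ arbitrarily close to the identity.
\end{proof}

By Remark~\ref{rem:weak}, the anchored estimator attains this order. By Theorem~\ref{thm:tp}(ii), none of these systems satisfies \eqref{eq:TP} on all records bounded by $B$.

\section{Example}\label{sec:example}
The batch reactor simulated in \cite{SGM} has the form \eqref{eq:add}, with
\[
f(x)=x+0.1\,\varrho(x)\,(-2,1)^\top,\qquad \varrho(x)=k_1x_1^2-k_2x_2,\qquad h(x)=x_1+x_2 .
\]
Here, $x_1,x_2$ denote the components of $x$, and $k_1=0.16$, $k_2=0.0064$, $Q=I_2$, $R=G=1$. We take $\X=[0,5]^2$, so that Assumption~\ref{ass:reg} holds. Moreover, $h(f(x))=h(x)-0.1\varrho(x)$ and
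\[
\varrho(x)-\varrho(\tilde x)=\big(k_1(x_1+\tilde x_1)+k_2\big)(x_1-\tilde x_1)-k_2\big(h(x)-h(\tilde x)\big).
\]
The coefficient of $x_1-\tilde x_1$ is at least $k_2$. The squared state difference at time $j$ is therefore bounded by a multiple of $\Delta_j+\Delta_{j+1}$. The dynamics bound the differences at the last two times of an interval, so the system is $2$-observable. Theorem~\ref{thm:main} gives \eqref{eq:ratio}, and in particular exponential convergence to the FIE cost for small noise. The threshold $\varepsilon$ is conservative, and we do not claim that it covers the noise level simulated in \cite{SGM}.

On the other hand, $a=(0,-10)^\top$ and $b=5k_1$ give
\[
a^\top(f(x)-x)+bh(x)=k_1x_1(5-x_1)+(k_2+5k_1)x_2 .
\]
The minimizers are $x^+=(5,0)$ and $x^-=(0,0)$. Their outputs differ, and the second expression in \eqref{eq:nondeg} equals $21$. By Theorem~\ref{thm:generic}, under sufficiently large bounded inputs and noise, the optimal worst-case regret for this reactor is of order $T/N$.

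\section{Conclusion}
For smooth detectable systems with additive disturbances, quadratic costs, and a compact convex state set, two parallel rounds of short problems approximate the FIE cost without a turnpike assumption. The error bound passes from exponential decay to order $1/N$ as outliers become more frequent. For the non-affine scalar systems of Theorem~\ref{thm:scalar}, no estimator with comparable delay avoids this transition. We have not determined the best constant in the exponent, nor a lower bound for sparse outliers for generic systems in higher dimensions. Non-additive disturbances and active bounds on the disturbance estimates are also left open.

\end{document}
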